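# A Note on the Incompressibility of Policies in Factored MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove, with *no* complexity-theoretic assumption, that good policies for factored Markov decision processes can be as hard to represent as arbitrary Boolean functions. We give a fixed family with $n$ state variables, constant indegree and linear rewards in which, for almost every discount factor and all large $n$, the optimal return is positive while every circuit of size $c2^n/n$ earns a negative return. The size bound is optimal up to the constant $c$, and the argument also covers approximators with real parameters. If rewards must be nonnegative, the same bound holds for exactly optimal policies, and we identify the assumption needed to rule out approximate ones. Polynomial-size circuits always achieve a $1-2^{-n}$ fraction of the optimum if EXP ⊆ P/poly. Otherwise they can be held to a $2^{-2^{n-o(n)}}$ fraction.

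## 1 Introduction

A dynamic Bayes net can describe a Markov decision process (MDP) with $2^n$ states using $O(n)$ parameters. Much work on planning hopes for a similar economy in the solution, in the form of a small circuit or network that represents a good policy. Whether such a representation *exists* is a separate question from whether it can be found.

Allender, Arora, Kearns, Moore and Russell [2] gave a conditional negative answer. Assuming PSPACE ⊄ P/poly, they exhibited factored MDPs in which, for infinitely many $n$, no polynomial-size circuit comes within a polynomial factor of the optimal return. Under a stronger assumption they obtained the ratio $2^{-n+1}$. Liberatore [10] ruled out succinct optimal policies assuming NP ⊄ P/poly. More recently, Feng and Zhong [7] gave conditional lower bounds for constant-depth neural networks. The unconditional results we know of concern restricted representations: constant-depth circuits in the work of Zhu, Huang and Russell [20], and the number of linear pieces, over a continuous state space, in that of Dong, Luo and Ma [6].

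In this note we give an unconditional lower bound against general circuits. It is $\Omega(2^n/n)$ rather than merely superpolynomial, it holds for all large $n$ from a single start state, and it excludes every positive approximation ratio. The circuits may use randomness and memory. The same proof defeats any class of policies of VC dimension $o(2^n)$, so arbitrary real weights do not help.

The idea is to use the one real number present in every discounted MDP. In our family a policy amounts to a guess at the first $\Theta(2^n)$ binary digits of the discount factor $\gamma$, and it makes a profit only if the guess is essentially right. For almost every $\gamma$ those digits cannot be compressed.

This result has two qualifications. It holds for almost every $\gamma$, rather than every $\gamma$. And while the statement about optimal policies holds with nonnegative rewards, as in [2], the statement about approximation uses rewards of both signs. We show that removing either qualification would prove EXP ⊄ P/poly. Our second theorem shows that this assumption also suffices. It yields, for every $\gamma$ and with nonnegative rewards, a doubly exponential gap for polynomial-size circuits, close to the largest possible. This strengthens both theorems of [2] under a weaker hypothesis, and that hypothesis is necessary.

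Both of our constructions use exponentially long episodes, so their returns are tiny unless the rewards are rescaled. The model of [2] permits such episodes, although the examples there have polynomial length. With a polynomial horizon and rational data, optimal actions are computable in polynomial space, so in that setting the hypothesis of [2] cannot be weakened.

Several ingredients have earlier sources. The counting argument is Shannon's [17], and storing an unbounded table in a real parameter is familiar from Siegelmann and Sontag [18]. Balaji et al. [4] simulate exponentially long $(\max,+)$ programs by MDPs. Our recurrence rests on the relation between the tent map and the parabola used by Yarotsky [19], and a related recurrence appears in Kaul and Végh's lower bound for interior point methods on MDPs [9]. For the second theorem, the view of a policy as a prover comes from [2], and the protocol adapts that of Goldwasser, Kalai and Rothblum [8]. The *computational* EXP-hardness of factored planning is due to Littman [11] and, for additive approximation, to Lusena, Goldsmith and Mundhenk [14].

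## 2 DBN-Markov Decision Processes

A *DBN-MDP* with $n$ variables has states $\{0,1\}^n$ and actions $\{0,1\}$. Given the current state and action, the variables of the next state are independent. The distribution of each is given by a table indexed by its *parents*, which are among the current variables and the action. The reward $r$ is a linear function of the state, possibly with a constant term.

A *family* contains one DBN-MDP for each sufficiently large $n$. We require a constant bound on the number of parents, and rational table entries and reward coefficients with $\mathrm{poly}(n)$ bits. The discount factor $\gamma\in(0,1)$ is a real number that does not depend on $n$.

A *policy* $\pi$ is any rule for choosing actions, possibly randomized and dependent on the history. Its *return* from $q_0$ is

$$V^\pi_\gamma(q_0)=\mathrm{E}\Big[\sum_{t\ge1}\gamma^t r(q_t)\Big].$$

The optimal return $V^*_\gamma$ is attained at all states simultaneously by a map from states to actions. For rational data, linear programming finds such a map in time polynomial in the number of states and the bit length of the data [15].

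A *controller of size $s$* is a Boolean circuit of fan-in two with at most $s$ nodes, inputs included. At each step it reads the state, its memory bits (initially zero) and fresh random bits, and it outputs an action and new memory bits. The circuits of [2] are controllers without memory or randomness. There are $2^{O(s\log s)}$ controllers of size $s$.

A policy is *stationary* if its probability $\pi(1\mid q)$ of playing 1 depends only on the state $q$. The *VC dimension* of a class of stationary policies is that of the sets $\{q:\pi(1\mid q)>1/2\}$.

We describe our MDPs as *machines*. A machine has a finite set of *modes* and a fixed number of circular binary *registers*. Only the register lengths depend on $n$. In one step the machine inspects its mode, the action, and cells $-1,0,1$ of each register. On that basis it does three things:

- It makes a payment, usually zero.
- It selects a distribution for its next mode, with probabilities that are multiples of $1/8$.
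- For each register, it leaves the register alone, rotates it one place in either direction, flips cell 0, or *advances* it.

To advance a register of length $k$, we regard cell $i$ as the coefficient of $X^i$ and multiply by $X$ modulo a fixed primitive polynomial of degree $k$ over $\mathbb F_2$. This is the usual linear feedback shift register. The new cell $i$ depends only on the old cells $i-1$ and $k-1$, and $X$ has multiplicative order $2^k-1$. To *halt* is to enter an absorbing mode that pays nothing.

**Lemma 1.** *A machine with $k$ register cells in all is simulated step for step by a DBN-MDP with $k+O(1)$ variables, constant indegree, and table entries in $\{0,1/2,1\}$. The reward is linear, and its nonzero coefficients are the machine's nonzero payments. After a deterministic step that pays nothing, the state is determined by the mode and the registers.*

*Proof.* The state holds the registers, the name of the distribution just selected, three coin bits, and an indicator for each possible nonzero payment. The coin bits are zero if the distribution is a point mass, and are independent fair bits otherwise. The current mode is a fixed function of the name and the coins, chosen to give the named distribution. Each new variable depends only on the old name and coins, the action, the inspected cells, and $O(1)$ other cells. Only the coins are random, so the new variables are conditionally independent. □

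The sharp size bound requires a counter that wastes only $O(1)$ variables.

**Lemma 2.** *A register of length $k\ge3$, initially holding the polynomial 1, can serve as a timer. That is, there is a deterministic subroutine, called a tick, which ignores the actions, takes $O(k)$ steps, and rings at its $i$th call exactly when $2^k-1$ divides $i$. The $i$th call leaves $X^i$ in the register, and its duration depends only on $i$ and $k$.*

*Proof.* Advance the register. It remains to test whether cell 0 holds the only 1, leaving the register unchanged. Think of rotations as moving a head around a fixed circular tape, starting at cell 0. If cells $-1,0,1$ do not read $0,1,0$, the answer is no. Otherwise:

1. Move right to the next 1. It is at a position $p$ with $2\le p\le k$, where $p=k$ means that the head is back at cell 0.
2. Step back, and flip cell $p-1$ from 0 to 1.
3. Move left to the next 1, which is cell 0. Cell $-1$ now holds 1 if and only if $p=k$. Record this answer in the mode.
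4. Move right to the next 1, which is cell $p-1$. Flip it back, and move left to the next 1. □

## 3 Arthur-Merlin Games in Small Space

This section is needed only for our second theorem. In an Arthur-Merlin game, a probabilistic Turing machine, Arthur, questions an unbounded prover, Merlin, who sees each of Arthur's coins once it is tossed. When Arthur is simulated by an MDP, the number of state variables is governed by his *space*. We can therefore allow him exponential time. We include a proof of the following variant of the result of [8], because we need an Arthur who reads messages one bit at a time and is charged for everything he keeps.

We use the sum-check protocol of [12]. Let $P$ be a polynomial of degree at most $D$ in $v$ variables over a finite field $\mathbb F$, and consider a claim $\sum_{y\in\{0,1\}^v}P(y)=\alpha$. In time $\mathrm{poly}(v,D,\log|\mathbb F|)$, and without evaluating $P$, Arthur either rejects or obtains a new claim $P(\rho)=\beta$ with $\rho\in\mathbb F^v$. If the old claim is true, an honest Merlin always leads him to a true new claim. If it is false, he obtains a true new claim with probability at most $vD/|\mathbb F|$.

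**Lemma 3.** *For every language $L\in\mathrm{EXP}$ there is an Arthur who, on input $x\in\{0,1\}^m$ and a bit $b$, always uses space $\mathrm{poly}(m)$ and time $2^{\mathrm{poly}(m)}$, with the following guarantees. If $b=L(x)$, some Merlin makes him accept with probability 1. If $b\ne L(x)$, no Merlin makes him accept with probability greater than $1/2$.*

*Proof.* Take a one-tape machine for $L$ and a sufficiently large polynomial $w=w(m)$. We may assume that the machine stays within cells $0,\dots,2^w-1$, and that by time $2^w$ it rests on a blank cell 0 in a state recording $L(x)$. Index the cells cyclically by $\{0,1\}^w$, and include the machine's state in the symbol under the head. Identify the symbols with elements of the field $\mathbb F$ of size $4^w$, which Arthur can construct by exhaustive search.

Let $y_t(j)$ be the symbol in cell $j$ at time $t$. By interpolation there is a polynomial $g$ of constant degree with

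$$y_{t+1}(j)=g\big(y_t(j-1),y_t(j),y_t(j+1)\big).$$

Put $I(u,j)=\prod_{l=1}^w\big(u_lj_l+(1-u_l)(1-j_l)\big)$, and let $Y_t(u)=\sum_j I(u,j)y_t(j)$ be the multilinear extension of $y_t$. Arithmetizing a polynomial-size formula gives an efficiently computable polynomial $S(i,j)$, of degree $\mathrm{poly}(w)$, whose values on Boolean inputs indicate whether $j\equiv i+1 \pmod{2^w}$. Then $Y_{t+1}(u)$ is the sum, over $i,j,k\in\{0,1\}^w$, of

$$P(i,j,k)=I(u,j)\,S(i,j)\,S(j,k)\,g\big(Y_t(i),Y_t(j),Y_t(k)\big),$$

a polynomial of degree $D=\mathrm{poly}(w)$.

Arthur begins with the claim that $Y_{2^w}(0)$ is the symbol recording the answer $b$. Given a claim about $Y_{t+1}(u)$, he uses sum-check to obtain a claim $P(\rho_1,\rho_2,\rho_3)=\beta$. Fix distinct $e_1,e_2,e_3\in\mathbb F$, and let $\lambda:\mathbb F\to\mathbb F^w$ be the curve of degree at most two with $\lambda(e_i)=\rho_i$. Merlin sends a univariate polynomial $h$ of degree at most $2w$, supposedly $Y_t\circ\lambda$. Arthur rejects unless substituting $h(e_i)$ for $Y_t(\rho_i)$ in $P(\rho_1,\rho_2,\rho_3)$ gives $\beta$. He then picks a random $\xi\in\mathbb F$ and continues with the claim $Y_t(\lambda(\xi))=h(\xi)$. On reaching $t=0$ he checks the claim directly from $x$.

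Between stages Arthur keeps only $x$, $t$, the field and one claim, so the resource bounds hold. An honest Merlin keeps a true claim true. If the claim about $P$ is false and $h$ passes the check, then $h\ne Y_t\circ\lambda$, so the next claim is true with probability at most $2w/|\mathbb F|$. A false initial claim is thus accepted with probability at most $2^w(3wD+2w)/4^w\le1/2$. □

## 4 DBN-MDPs Requiring Policies of Maximum Size

We first describe the construction, and then state the result. A forecaster charged the squared error of a prediction does best by reporting the truth [5]. We build an MDP that charges a policy in this way for its prediction of $\gamma$, and adds a fee just large enough for the most accurate prediction to make a profit.

The machine has one register, a timer of length $k$. Put $N=2^k-1$. The mode includes a *type*, $A$, $B$ or $C$, drawn in the first step with probabilities $1/4$, $1/4$ and $1/2$. The machine then passes through stages $N,N-1,\dots,1$. Each stage consists of an idle step, a *move*, and a tick. When the timer rings, the machine makes three consecutive payments according to its type, and halts.

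| Type | Move | Final payments |
|---|---|---|
| $A$ | With probability $1/2$, take type $A$ if the action is 0 and type $B$ if it is 1 | $0,\ 0,\ -2$ |
| $B$ | Take type $A$, $B$ or $C$, each with probability $1/4$ | $-2,\ 4,\ -2$ |
| $C$ | Keep type $C$ with probability $1/8$ | $1,\ 0,\ 0$ |

With the remaining probability, a move halts the machine.

Let $M_n$ be the DBN-MDP given by Lemma 1, with $k=n-O(1)$ chosen so that it has $n$ variables, and let $q_0$ be its start state. Then $N=\Theta(2^n)$, and nothing in $M_n$ depends on $\gamma$. The action matters only when the machine has type $A$ and is about to move. By Lemmas 1 and 2, stage $j$ has exactly one such state $q^{(j)}$, and these $N$ states are distinct. By Lemma 2, the final payments begin at the same time $T$ on every path that reaches them.

For $\sigma\in\{0,1\}^N$, we also write $\sigma$ for a policy that plays $\sigma_j$ at $q^{(j)}$.

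**Lemma 4.** *There is a bijection $\sigma\mapsto t_\sigma$ from $\{0,1\}^N$ to the midpoints of the intervals $(i2^{-N},(i+1)2^{-N})$, $0\le i<2^N$, such that for every $\gamma$,*

$$V^\sigma_\gamma(q_0)=\gamma^T\,2^{-N}\left(4^{-N-1}-(\gamma-t_\sigma)^2\right).$$

*Proof.* Let $a_j,b_j,c_j$ be the expected total return, divided by $\gamma^T$, given that the machine has type $A$, $B$ or $C$ with $j$ stages remaining. Define

$$z_0=\gamma,\qquad z_j=\begin{cases}2z_{j-1}&\text{if }\sigma_j=0,\\ 2(1-z_{j-1})&\text{if }\sigma_j=1.\end{cases}$$

We claim that

$$a_j=-2\cdot8^{-j}z_j^2,\qquad b_j=-2\cdot8^{-j}(1-z_j)^2,\qquad c_j=8^{-j}.$$

For $j=0$ these are the discounted sums of the final payments. For the induction step, $c_j=c_{j-1}/8$. Next, $a_j$ equals $a_{j-1}/2$ or $b_{j-1}/2$ according as $\sigma_j$ is 0 or 1, which gives the claimed value in both cases. Finally, writing $z=z_{j-1}$,

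$$b_j=\frac{a_{j-1}+b_{j-1}+c_{j-1}}4=2\cdot8^{-j}\big(1-2z^2-2(1-z)^2\big)=-2\cdot8^{-j}(1-2z)^2,$$

and $(1-2z)^2=(1-z_j)^2$ for either value of $\sigma_j$. This proves the claim, and hence

$$\gamma^{-T}V_\gamma^\sigma(q_0)=\frac{a_N+b_N+2c_N}{4}=8^{-N}\Big(\tfrac14-\big(z_N-\tfrac12\big)^2\Big).$$

Now $z_N$ is an affine function of $\gamma$ with slope $\pm2^N$. Its inverse is $\phi_\sigma=\phi_{\sigma_1}\circ\dots\circ\phi_{\sigma_N}$, where $\phi_0(z)=z/2$ and $\phi_1(z)=1-z/2$. These two maps carry the dyadic intervals of length $2^{-i}$ in $(0,1)$ bijectively to those of length $2^{-i-1}$ in its left and right halves, respectively. By induction, the images $\phi_\sigma((0,1))$ are the $2^N$ intervals in the statement. Taking $t_\sigma=\phi_\sigma(1/2)$ gives $z_N-\frac12=\pm2^N(\gamma-t_\sigma)$, and the formula follows. □

Next we show that randomness and memory give no real advantage. Every policy $\pi$ reaches each $q^{(j)}$ with positive probability, through the initial draw or through type $B$. Let $p_j$ be the conditional probability that it plays 1 there. Define $\sigma(\pi)\in\{0,1\}^N$ by setting $\sigma(\pi)_j=1$ exactly when $p_j>1/2$. This string does not depend on $\gamma$.

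**Lemma 5.** *For every policy $\pi$, if $V^\pi_\gamma(q_0)\ge0$ then $|\gamma-t_{\sigma(\pi)}|<2^{-N}$.*

*Proof.* The probabilities of the three types after stage $j$ are determined by their probabilities before it and by $p_j$. So $\pi$ has the same return as the policy that draws $\sigma$ in advance, with independent bits satisfying $\Pr[\sigma_j=1]=p_j$. By Lemma 4, a nonnegative return means that $\mathrm E(\gamma-t_\sigma)^2\le4^{-N}/4$.

Call $\sigma$ *close* if $|\gamma-t_\sigma|<2^{-N}$. By Markov's inequality, the strings that are not close have total probability at most $1/4$. At most two strings are close, so one of them has probability at least $3/8$. Every most likely string is therefore close. Since the bits are independent, $\sigma(\pi)$ is a most likely string. □

We can now state the main result.

**Theorem 1.** *There is a constant $c>0$ such that, for Lebesgue almost every $\gamma\in(0,1)$ and all sufficiently large $n$, every controller $\pi$ of size $c2^n/n$ for $M_n$ satisfies*

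$$V^\pi_\gamma(q_0)<0<V^*_\gamma(q_0).$$

*Moreover, let $\Pi_n$ be any sequence of classes of stationary policies of VC dimension at most $c2^n$. Then for almost every $\gamma$ and all sufficiently large $n$, the same inequalities hold for every $\pi\in\Pi_n$.*

The controller, or the member of $\Pi_n$, may be chosen with full knowledge of $\gamma$. How large $n$ must be depends on $\gamma$.

*Proof.* Unless $\gamma$ is a dyadic rational, it lies in one of the open intervals of Lemma 4, and the corresponding policy has positive return.

Let $\Sigma_n$ be the set of strings $\sigma(\pi)$ as $\pi$ ranges over the policies in question. If $c$ is small enough, then $|\Sigma_n|\le2^{N/2}$. For controllers, this holds because there are $2^{O(c2^n)}$ of them and $N=\Theta(2^n)$. For $\Pi_n$ we use Sauer's lemma [16]: a class of VC dimension $d$ induces at most $\sum_{i\le d}\binom Ni$ patterns on $N$ points. This sum is at most $2^{N/2}$ when $d\le N/10$.

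By Lemma 5, the values of $\gamma$ at which one of these policies has nonnegative return are covered by $|\Sigma_n|$ intervals of length $2^{1-N}$. Their total length is at most $2^{1-N/2}$, which is summable over $n$. By the Borel–Cantelli lemma, almost every $\gamma$ is covered for only finitely many $n$. □

Every Boolean function of $n$ variables has circuits of size $O(2^n/n)$ [13], and no class of policies has VC dimension above $2^n$. Both bounds are therefore tight up to the constant.

Adding 2 to the reward makes it nonnegative at every state, and adds the same amount to the return of every policy. This gives an unconditional result in precisely the model of [2].

**Corollary 1.** *There is a family of DBN-MDPs with nonnegative linear rewards such that, for almost every $\gamma$, the smallest circuit computing an optimal policy has size $\Theta(2^n/n)$.*

The second part of Theorem 1 applies to approximators with real parameters. A class computed by a program with $d$ real parameters, using at most $t$ arithmetic operations and comparisons, has VC dimension at most $4d(t+2)$ [3, Theorem 8.4]. All ReLU networks with $s\ge n$ units are instances of a single such program with $d,t=O(s^2)$. So for almost every $\gamma$, a network of any depth needs $\Omega(2^{n/4})$ units to break even in $M_n$, even with real weights tuned to $\gamma$.

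The same bound holds for a network representing $V^*_\gamma$, or any value estimate whose greedy policy breaks even. Indeed, each state and action have at most eight successors. The greedy action is thus computed with sixteen evaluations of the network, $O(n)$ further operations, and $\gamma$ as one more parameter.

Finally, the exceptional discount factors are very rare. For controllers of size $2^n/n^2$, the cover in the proof uses $2^{o(N)}$ intervals of length $2^{1-N}$. Since $\sum_n2^{o(N)}2^{\delta(1-N)}$ converges for every $\delta>0$, the exceptions form a set of Hausdorff dimension zero.

## 5 DBN-MDPs with Nonnegative Rewards

We now consider approximation when rewards are nonnegative and $\gamma$ is arbitrary. The policy will face a long examination. In each round it receives a random instance of a hard problem, announces the answer, and must defend that answer before Arthur. A small controller may err on only one instance, but we can afford so many rounds that this is fatal.

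Fix an EXP-complete language $L$. The *round program* is a Turing machine that starts with $m$ in unary and proceeds as follows:

1. It tosses $m$ coins to obtain $x$, and then reads one action as a claim $b$.
2. It runs the Arthur of Lemma 3 on $(x,b)$, reading actions as Merlin's bits.
3. If Arthur rejects, the whole machine halts. Otherwise the program restores its initial tape and head position, and waits.

A machine can run this program by coding tape symbols as blocks of cells and rotating a register in place of moving the head. For some integer $d\ge1$ and all large $m$, this takes at most $m^d$ cells and fewer than $2^{m^d}$ steps.

Set $m=\lfloor n^{1/(2d)}\rfloor$. Our machine has a work register and an *inner* timer, each of length $m^d\le\sqrt n$. It also has an *outer* timer, whose length $\ell\ge n-2\sqrt n-O(1)$ is chosen so that Lemma 1 yields $n$ variables. In a *round*, the machine alternates one step of the round program with one tick of the inner timer, until that timer rings. It then ticks the outer timer. If the outer timer rings, the machine pays 1 and halts. Otherwise it begins another round.

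Call the resulting DBN-MDP $M'_n$, and its start state $q_0$. Its reward is a single state variable. There are $R=2^\ell-1$ rounds, and the timers ensure that the payment can occur at only one time $T'$. Thus

$$V^\pi_\gamma(q_0)=\gamma^{T'}\Pr[\pi\text{ survives all }R\text{ rounds}].$$

A policy that answers correctly and follows the honest Merlin always survives, so $V^*_\gamma(q_0)=\gamma^{T'}>0$.

**Theorem 2.** *Fix any $\gamma\in(0,1)$.*

*(a) If* EXP ⊄ P/poly*, then for every polynomial $s$ there are infinitely many $n$ such that every controller $\pi$ of size $s(n)$ for $M'_n$ satisfies*

$$V^\pi_\gamma(q_0)\le 2^{-2^{\,n-4\sqrt n}}\;V^*_\gamma(q_0).$$

*(b) If* EXP ⊆ P/poly*, then every family of DBN-MDPs with nonnegative rewards has deterministic stationary policies $\pi$, computed by polynomial-size circuits, with $V^\pi_\gamma(q)\ge(1-2^{-n})V^*_\gamma(q)$ at every state $q$.*

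In particular, for families as defined in Section 2, the conclusion of Theorem 1 of [2] is *equivalent* to EXP ⊄ P/poly.

*Proof.* (a) Put $\eta=2^{-m}/6$. Since $m\le\sqrt n$, we have $\eta R\ge2^{n-4\sqrt n}$ for large $n$, and so $(1-\eta)^R\le2^{-2^{n-4\sqrt n}}$. Suppose the conclusion fails for some $s$. Then for all large $n$, some controller of size $s(n)$ survives with probability greater than $(1-\eta)^R$. Hence there is a round, together with a state and memory contents at its start, from which the probability of rejection during that round is less than $\eta$. Fix these.

Let $\epsilon_x$ be the probability that the controller's claim in this round is wrong, given that the instance is $x$. After making its claim, the controller acts as a randomized Merlin, since the state reveals nothing about future coins. A wrong claim is therefore rejected with probability at least $1/2$. It follows that $2^{-m}\epsilon_x/2<\eta$, so $\epsilon_x<1/3$ for *every* $x\in\{0,1\}^m$.

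The claim is made within $\mathrm{poly}(n)$ steps of the start of the round. Hardwire the fixed state and memory, and unroll the controller and the MDP for these steps, supplying an input $x$ in place of the $m$ coin tosses. The result is a probabilistic circuit of size $\mathrm{poly}(n)$ that computes $L$ on every input of length $m$ with error less than $1/3$. Taking the majority of $O(m)$ copies reduces the error below $2^{-m}$, so some fixed choice of random bits works for all inputs [1]. Choosing $n=m^{2d}$ covers every large $m$. Thus $L\in$ P/poly, a contradiction.

(b) We show that only polynomially many digits of $\gamma$ matter. There is a polynomial $u=u(n)$ such that all nonzero transition probabilities and rewards lie in $[2^{-u},2^u]$. If $V^*_\gamma(q)=0$ there is nothing to prove. Otherwise a state with positive reward can be reached from $q$ in between 1 and $2^n$ steps, so

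$$V^*_\gamma(q)\ge v:=(\gamma2^{-u})^{2^n}2^{-u}.$$

Put $\varepsilon=2^{-n-1}$. Choose an integer $H\le2^{\mathrm{poly}(n)}$ with $\gamma^H2^u/(1-\gamma)\le\varepsilon v$, so that rewards after time $H$ contribute at most $\varepsilon V^*_\gamma(q)$. Choose a rational $\beta$ with $\mathrm{poly}(n)$ bits such that $(1-\varepsilon/H)\gamma\le\beta\le\gamma$. Then $\beta^t\ge(1-\varepsilon)\gamma^t$ for all $t\le H$.

Let $\pi$ be optimal for discount factor $\beta$, and let $\pi^*$ be optimal for $\gamma$. Because rewards are nonnegative,

$$V^\pi_\gamma(q)\ge V^\pi_\beta(q)\ge V^{\pi^*}_\beta(q)\ge(1-\varepsilon)^2V^*_\gamma(q)\ge(1-2^{-n})V^*_\gamma(q).$$

Given a DBN-MDP, a rational discount factor and a state, linear programming finds the least optimal action in exponential time. By hypothesis this function has polynomial-size circuits. Hardwiring the MDP and $\beta$ gives a circuit for such a policy $\pi$. □

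The last paragraph of the proof does not use the sign of the rewards. It shows that a superpolynomial lower bound at even one rational $\gamma$ would imply EXP ⊄ P/poly. Part (b) shows that a lower bound for approximation with nonnegative rewards would do so at any $\gamma$. This accounts for both qualifications attached to Theorem 1.

We close by noting that the ratio in part (a) is nearly the smallest possible. In the notation above, the controller that plays uniformly at random earns at least $2^{-2^n}v$ from any state of positive value, while no policy earns more than $2^u/(1-\gamma)$. Random play therefore achieves the ratio $2^{-2^{n+O(\log n)}}$ in every family with nonnegative rewards. Unless EXP ⊆ P/poly, polynomial-size controllers can improve this guarantee only in the lower-order term of the top exponent.
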